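\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\rm Prob}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ov}{ov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Weak Recovery in Fusion Frame Phase Retrieval:\\ The Threshold $d$, and the Limit $2d/3$ for Other Fixed Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many phase retrieval algorithms start from an initial guess that is correlated with the signal. We determine how many measurements such a guess requires when the signal is a unit vector in $\C^d$ and the sampling matrices are i.i.d.\ Haar orthogonal projections of rank $r$. As $d\to\infty$, the sharp threshold is $d$ measurements for every $1\le r<d$, even when $r$ grows with $d$. We then replace the projections by i.i.d.\ Haar rotations of an arbitrary non-scalar Hermitian matrix. A spectral method always succeeds with $(1+\varepsilon)d$ measurements, so fusion frames are a worst case in this class. Among matrices whose nonzero eigenvalues form a fixed finite list, they are the only worst case up to scaling. For every such list, all estimators fail with $(2/3-\varepsilon)d$ measurements, and the eigenvalues $(1,-1)$ attain the constant $2/3$. This lower bound rests on a sharp Fisher information inequality for Gaussian Hermitian forms.
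\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $x\in\C^d$ when only the intensities $|a_j^*x|^2$, $j=1,\ldots,N$, are recorded. Its generalized form \citep{wx} allows any measurements $y_j=x^*A_jx$ with Hermitian $A_j$. The case of orthogonal projections is called fusion frame phase retrieval. For Haar projections of fixed rank, \citet{be} recovered the signal from $O(d)$ measurements by semidefinite programming. \citet{sto} studied descent methods in a related real Gaussian model.

Recently, \citet{lgw} analyzed a non-convex method for Haar projections of any rank $r$. It computes the leading eigenvector of $\sum_jy_jA_j$, refines it, and then runs gradient descent. Their guarantee asks for order $dr^2\log^2d$ measurements when $r\le d/2$, and order $d^6\log^2d$ when $r=d-1$. Every method of this kind must first find a vector correlated with the signal. This task is called \emph{weak recovery}, and its cost limits all possible improvements of the initialization.

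Weak recovery is well understood for rank-one measurements. \citet{ll} found a phase transition for spectral initializers. \citet{mm} proved that the threshold for complex Gaussian vectors with vanishing noise is $N=d$, and \citet{lal} determined the optimal spectral preprocessing. Other thresholds appear when the sensing vectors are dependent \citep{dmm,mlkz,zjvm}. We know of no earlier sharp threshold for Haar projections of arbitrary rank, nor of an earlier optimization over the spectrum of the sampling matrices. We consider the following problem.

\medskip
\noindent{\bf The Weak Recovery Problem.} {\em Let $A_1,\ldots,A_N$ be independent Haar rotations of a Hermitian matrix $D$, and let $\|x\|=1$. How large must $N/d$ be for an estimator built from $\{A_j,x^*A_jx\}_{j=1}^N$ to have nonvanishing correlation with $x$? Which $D$ are best, and which are worst?}
\medskip

Our contributions are as follows. All thresholds refer to the limit $d\to\infty$.

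\noindent\textbf{We show that the threshold for fusion frames is $N=d$ at every rank.} For $N\le d-2$ and a uniformly random signal, every estimator has expected squared correlation at most $\sqrt d/(d-1-N)$. For $N\ge(1+\varepsilon)d$, the spectral initializer succeeds once $y_j$ is replaced by a suitable function of $y_j$.

\noindent\textbf{We show that fusion frames are the worst case.} The same method succeeds with $(1+\varepsilon)d$ measurements for every non-scalar $D$. If the nonzero eigenvalues of $D$ form a fixed finite list and are not all equal, the threshold is strictly smaller.

\noindent\textbf{We show that the best threshold over all fixed finite lists is $N=2d/3$.} It is attained by $A_j=u_ju_j^*-v_jv_j^*$ with random orthonormal $u_j,v_j$. The matching lower bound holds for every list and every estimator, with noiseless data and unlimited computation.

Section~\ref{sec:main} states the theorems. Section~\ref{sec:fisher} proves the inequality behind the constant $2/3$, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:tools} contains the supporting estimates. Two quoted results are stated in the appendix.

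\section{Threshold Analysis}\label{sec:main}

Throughout, $D=D_d$ is a real diagonal $d\times d$ matrix that is not a multiple of the identity. We set $A_j=U_jDU_j^*$ with independent Haar unitaries $U_j$, and $y_j=x^*A_jx$ with $\|x\|=1$. Standard complex Gaussian variables have $\E|h|^2=1$. The abbreviation w.h.p.\ means with probability tending to one as $d\to\infty$.

\begin{definition}
Let $x$ be uniform on the unit sphere and independent of the $A_j$. Define
\[
\ov(N)=\sup_{\hat x}\E|\hat x^*x|^2,\qquad
\alpha_*=\sup\Big\{\alpha\ge0:\lim_{d\to\infty}\ov(\lfloor\alpha d\rfloor)=0\Big\},
\]
where $\hat x$ ranges over unit vectors that are measurable functions of $\{A_j,y_j\}_{j=1}^N$. We say that $D$ has \emph{fixed spectrum} $s=(s_1,\ldots,s_n)$ if $D=\diag(s_1,\ldots,s_n,0,\ldots,0)$, where $n$ and the nonzero numbers $s_i$ do not depend on $d$.
\end{definition}

\begin{theorem}[Lower bound for fusion frames]\label{thm:proj}
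Let $A_1,\ldots,A_N$ be independent Haar projections in $\C^d$ of any ranks between $1$ and $d-1$. If $1\le N\le d-2$, then
\[
\ov(N)\le\frac{\sqrt d}{d-1-N}.
\]
\end{theorem}
\begin{proof} See Subsection~\ref{sub:proj}. \end{proof}

\begin{theorem}[Lower bound for fixed spectra]\label{thm:lower}
Every fixed spectrum satisfies $\alpha_*\ge2/3$. If all $s_i$ have the same sign, then $\alpha_*\ge4/5$.
\end{theorem}
\begin{proof} See Subsection~\ref{sub:lower}. \end{proof}

\subsection{Spectral Initialization}

Algorithm~\ref{alg} uses a matrix version of the preprocessing of \citet{mm} and \citet{lal}. Here $\xi$ is uniform on the unit sphere.

\begin{algorithm}[ht]
\caption{Preprocessed spectral initialization}\label{alg}
\begin{algorithmic}[1]
\Require Data $\{A_j,y_j\}_{j=1}^N$ and an integer $L\ge2$.
\State Split $\mathbb R$ into intervals $B_1,\ldots,B_L$ of equal probability for $\xi^*D\xi$. Define $\ell_j$ by $y_j\in B_{\ell_j}$.
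\State Set $\Lambda_\ell=d\,\E[\xi\xi^*\mid\xi^*D\xi\in B_\ell]-I$, \ $\tau_L=L^{-1}\sum_\ell\tr\Lambda_\ell^2$, \ and $c=d/(N\tau_L)$.
\State Provided $c<1$, set $T_\ell=c\Lambda_\ell(I+c\Lambda_\ell)^{-1}$ and $M=\sum_jU_jT_{\ell_j}U_j^*$.
\State \Return a unit eigenvector $\hat x$ for the largest eigenvalue of $M$.
\end{algorithmic}
\end{algorithm}

The matrix $\Lambda_\ell$ commutes with every unitary that commutes with $D$. Hence it is a function of $D$, and $M$ depends only on the data. For rank-$r$ projections, $M$ differs by a multiple of $I$ from
\[
\sum_{j=1}^N\Big(\frac{c\beta_j}{r+c\beta_j}+\frac{c\beta_j}{d-r-c\beta_j}\Big)A_j,\qquad \beta_j=d\,\E[y_j\mid\ell_j]-r.
\]
For a fixed spectrum, let $E_1,\ldots,E_n$ be independent standard exponential variables and define
\[
\tau(s)=\sum_{i=1}^n\Var\big(\E[E_i\mid Y]\big),\qquad Y=\sum_{i=1}^ns_iE_i.
\]
This is the trace of the Fisher information that $Y$ carries about the logarithms of the scales of the $E_i$.

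\begin{theorem}[Spectral initialization]\label{thm:spec}
Fix $L\ge2$ and $\alpha>0$. Let $N=\lfloor\alpha d\rfloor$ and assume $\limsup_dc<1$. For every sequence of unit signals and every $\delta>0$, w.h.p.
\[
|\hat x^*x|^2\ge\frac{1-c}{1+c\sqrt L}-\delta.
\]
Moreover, $\tau_L\ge\frac d{d+1}-\frac8{\sqrt L}$ for every $D$, and $\sup_L\liminf_d\tau_L\ge\tau(s)$ for every fixed spectrum.
\end{theorem}
\begin{proof} See Subsection~\ref{sub:spec}. \end{proof}

For example, $L=256$ and $N=200d$ give $\min_\theta\|\hat x-e^{\mathrm i\theta}x\|^2<10/27$ w.h.p., at every rank. This is the accuracy required of the first stage in \citet{lgw}.

\begin{theorem}[Overall thresholds]\label{thm:all}
\leavevmode
\begin{enumerate}
\item Every sequence of non-scalar matrices $D_d$ has $\alpha_*\le1$.
\item Projections of any ranks $1\le r(d)<d$ have $\alpha_*=1$.
\item Every fixed spectrum has $2/3\le\alpha_*\le1/\tau(s)$, and $\alpha_*=1$ if and only if $s_1=\cdots=s_n$.
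\item The fixed spectrum $(1,-1)$ has $\alpha_*=2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first two parts and the inequalities in the third follow from Theorems~\ref{thm:proj}--\ref{thm:spec}. Put $m_i=\E[E_i\mid Y]-1$. Since $\sum_is_im_i=Y-\E Y$ has variance $\|s\|^2$, the Cauchy--Schwarz inequality gives $\tau(s)\ge1$. Equality forces $m_i/s_i$ to be the same for all $i$. Because
\[
\E[m_ie^{\mathrm itY}]/s_i=\frac{\mathrm it}{1-\mathrm is_it}\,\E e^{\mathrm itY},
\]
all $s_i$ are then equal, and $D$ is a multiple of a projection. Finally, for $s=(1,-1)$ the two conditional means are $\frac12+\max(\pm Y,0)$. Each has variance $3/4$, so $\tau(s)=3/2$.
\end{proof}

We do not determine whether $\alpha_*=1/\tau(s)$ for the remaining fixed spectra, or whether the bound $2/3$ persists when the spectrum changes with $d$.

\section{Fisher Information Inequalities}\label{sec:fisher}

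In this section we prove $\tau(s)\le3/2$ and extend it to noncentral forms. The positive and the negative eigenvalues will each contribute at most $1/4$ beyond the value $1$.

\begin{lemma}[A matrix inequality]\label{lem:matrix}
Let $S=\diag(s_1,\ldots,s_n)$ with $0<s_i\le1$. Put $T=I-S$ and $J=S(2I-S)^{-1}$. Suppose that real matrices $K,V$ and a real vector $b$ satisfy
\[
V\succeq KK^\top,\qquad K+K^\top T-VT=bs^\top.
\]
Then $s^\top Jb-\tr(JV)\le1/4$.
\end{lemma}
\begin{proof}
We may assume $b\ne0$. Define
\[
v=\frac{J^{1/2}b}{\|J^{1/2}b\|},\quad g=Tv,\quad a=v^\top g,\quad e=g-av,\quad w=v-\frac e{2-a},
\]
and set $P=I+\frac12(wg^\top+gw^\top)$, $H=wv^\top+gw^\top$ and $B=J^{1/2}K$. Multiply the assumed identity by $w^\top J^{1/2}$ on the left and by $J^{1/2}v$ on the right. Since $w^\top v=1$, we obtain
\[
s^\top Jb-\tr(JV)=\langle B,HJ^{1/2}\rangle-\langle J^{1/2}VJ^{1/2},P\rangle.
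\]
From $T^2\preceq T$ we have $\|g\|^2=a^2+\|e\|^2\le a$. Thus $w^\top g\ge0$ and $\|w\|^2\|g\|^2\le a(1+a-a^2)\le1$, which gives $P\succeq I/2$. Using $J^{1/2}VJ^{1/2}\succeq BB^\top$, maximizing over $B$, and using $J\preceq S$, we get
\[
s^\top Jb-\tr(JV)\le\tfrac14\tr(JH^\top P^{-1}H)\le\tfrac14\tr(SH^\top P^{-1}H).
\]

It remains to bound the last trace by $1$. A direct calculation gives $Pv=w+g$, so $H=Pvv^\top-ge^\top/(2-a)$. Also $v^\top Pv=1+a$, $v^\top Sv=1-a$ and $e^\top Sv=-\|e\|^2$. Therefore
\[
\tr(SH^\top P^{-1}H)=1-a^2+\frac{2a\|e\|^2}{2-a}+\frac{(g^\top P^{-1}g)(e^\top Se)}{(2-a)^2}.
\]
This equals $1$ if $a=0$. Otherwise write $\|e\|^2=a\chi$, so that $2-a\ge1+\chi$. The Cauchy--Schwarz inequality gives $e^\top Te\ge(e^\top Tv)^2/a=a\chi^2$, and hence $e^\top Se\le a\chi(1-\chi)$. Since $g^\top P^{-1}g\le2a$, the trace is at most
\[
1-a^2\Big[1-\frac{2\chi}{1+\chi}-\frac{2\chi(1-\chi)}{(1+\chi)^2}\Big]=1-a^2\Big(\frac{1-\chi}{1+\chi}\Big)^2\le1.\qedhere
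\]
\end{proof}

Now let $s$ be any fixed spectrum. Put $\tau_*=5/4$ if its entries have one sign, and $\tau_*=3/2$ otherwise. For $\nu\in[0,\infty)^n$, let $X_i$ be the sum of $E_i$ and a Poisson$(\nu_i)$ number of further standard exponential variables, all independent. Then
\begin{equation}\label{eq:laplace}
\E e^{-zX_i}=\frac1{1+z}\exp\Big(-\frac{\nu_iz}{1+z}\Big),\qquad\re z\ge0.
\end{equation}
This is the law of $|a+h|^2$, where $|a|^2=\nu_i$ and $h$ is standard complex Gaussian. Define
\[
v_i(\nu)=\Var\Big(\E\Big[E_i\Bigm|\sum_js_jX_j\Big]\Big).
\]

\begin{lemma}[Fisher information bound]\label{lem:fisher}
For every $\nu$, we have $\sum_i(1+\nu_i)v_i(\nu)\le\tau_*$.
\end{lemma}
\begin{proof}
We prove the bound with $Y=\sum_js_jX_j+\sigma Z$ as the conditioning variable, where $Z$ is an independent real standard Gaussian. We can then let $\sigma\to0$, because $v_i$ is the supremum of $2\E[(E_i-1)\phi(Y)]-\E\phi(Y)^2$ over bounded continuous $\phi$.

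Let $p$ be the density of $Y$ and put $\rho=-p'/p$, so that $\E[Z\mid Y]=\sigma\rho(Y)$. Define
\[
u_i=\E[E_i\mid Y],\quad m_i=u_i-1,\quad b_i=\E[\rho m_i]=\E[\rho u_i],\quad C_{ij}=\E[m_im_j],
\]
where functions are evaluated at $Y$ unless stated otherwise. The function $p_i=u_ip$ is the density of $Y+s_iE'$ for a fresh exponential $E'$. Thus $p_i+s_ip_i'=p$, that is,
\[
m_i'=-m_i/s_i+\rho(1+m_i).
\]
Likewise $(1-s_i\rho)p$ is the density of $Y-s_iE_i$, so $1-s_i\rho\ge0$. The variables $\rho,m_i,m_i'$ have all moments, and integration by parts gives $\E[\rho m_im_j]=\E[(m_im_j)']$. Substituting the formula for $m_i'$ yields
\begin{equation}\label{eq:lyap}
\E[\rho m_im_j]=(1/s_i+1/s_j)C_{ij}-b_i-b_j.
\end{equation}

\noindent\textbf{Step 1: each sign contributes at most $1/4$.}
Restrict the indices to those with $s_i>0$, if there are any. Rescaling $Y$ changes neither $v_i$ nor $s_ib_i$, so we may assume that the largest of these $s_i$ is $s_1=1$. Put $Y'=Y-E_1$. The variables $\zeta_1=-1$ and $\zeta_j=E_j-1$, $j\ne1$, are orthonormal. Define
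\[
V_{ij}=\E[m_i(Y')m_j(Y')],\qquad K_{ij}=\E[m_i(Y')\zeta_j].
\]
Bessel's inequality gives $V\succeq KK^\top$. We have $\E m_i(Y')=-b_i$ and, for $j\ne1$,
\[
\E[m_i(Y')E_j]=\int m_i(p_j+p_j')=(1-1/s_j)C_{ij}.
\]
Together with \eqref{eq:lyap}, this shows that for all $i,j$,
\[
K_{ij}=b_i-(1/s_j-1)C_{ij},\qquad V_{ij}=b_i+b_j-(1/s_i+1/s_j-1)C_{ij}.
\]
Hence $V=K+K^\top-C$ and $KS+CT=bs^\top$, so Lemma~\ref{lem:matrix} applies. The formula for $V_{ii}$ reads $v_i-s_ib_i=J_{ii}(s_ib_i-V_{ii})$. Therefore $\sum_{s_i>0}(v_i-s_ib_i)\le1/4$. Applying the same argument to $-Y$, we conclude that
\begin{equation}\label{eq:sides}
\sum_{i=1}^n(v_i-s_ib_i)\le\tau_*-1.
\end{equation}

\noindent\textbf{Step 2: the noncentral terms.}
The density of $X_i$ is $e^{-t-\nu_i}I_0(2\sqrt{\nu_it})$. It is log-concave, since $I_0(2\sqrt t)=\prod_k(1+4t/j_{0,k}^2)$, where $j_{0,k}$ are the positive zeros of the Bessel function $J_0$. Hence $p$ is log-concave.

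Put $\tilde u_i=\E[E_i^2/2\mid Y]$. For fixed $y$, the function $\phi(t)=e^{-t}p(y-s_it)/p(y)$ is log-concave with $\phi(0)=1$. So $\phi(t+t')\le\phi(t)\phi(t')$ for $t,t'\ge0$, and
\[
\tilde u_i(y)=\int_0^\infty t\phi(t)\,dt\le\Big(\int_0^\infty\phi(t)\,dt\Big)^2=u_i(y)^2.
\]
By \eqref{eq:lyap}, $s_i\E[\rho u_i^2]=2v_i$. Consequently,
\[
1-s_i\E[\rho\tilde u_i]=\E[(1-s_i\rho)\tilde u_i]\le\E[(1-s_i\rho)u_i^2]=1-v_i.
\]
Differentiating \eqref{eq:laplace} and comparing Fourier transforms gives $\E[X_i\mid Y]=u_i+\nu_i\tilde u_i$. Thus
\[
\sum_i(s_ib_i+\nu_iv_i)\le\sum_is_i\E[\rho X_i]=\E[\rho\,(Y-\sigma Z)]=1-\sigma^2\E\rho^2\le1.
\]
Adding \eqref{eq:sides} completes the proof.
\end{proof}

Write $f(g)=\sum_is_i|g_i|^2$. Let $g,h$ be independent standard Gaussian vectors in $\C^n$. For $0\le q<1$, define the mutual information
\begin{equation}\label{eq:psi}
\Psi(q)=I(\omega;f(g)),\qquad\omega=qg+\sqrt{q(1-q)}\,h.
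\end{equation}
Given $\omega$, we have $g=\omega+\sqrt{1-q}\,h'$ with $h'$ standard Gaussian.

\begin{lemma}[Mutual information bound]\label{lem:psi}
For $0\le q<1$, we have $\Psi(q)\le-\tau_*\big(q+\log(1-q)\big)$.
\end{lemma}
\begin{proof}
The vector $\omega$ observes $g$ at signal-to-noise ratio $\kappa=q/(1-q)$. In a complex Gaussian channel, the derivative of the mutual information in $\kappa$ is the minimum mean square error \citep{gsv}. Since $\Psi=I(\omega;g)-I(\omega;g\mid f(g))$, it follows that
\[
\frac{d\Psi}{d\kappa}=\E\big\|\E[g\mid\omega,f(g)]-\omega\big\|^2=(1-q)\,\E\big\|\E[h'\mid\omega,f(g)]\big\|^2.
\]
Put $a=\omega/\sqrt{1-q}$ and $\nu_i=|a_i|^2$. The $\nu_i$ are independent exponential variables of mean $\kappa$. Given $\omega$, a Gaussian integral and \eqref{eq:laplace} show that
\[
\E\big[h_i'e^{-z|a_i+h_i'|^2}\big]=a_i\,\E\big[(E_i-1)e^{-zX_i}\big].
\]
So, given $\omega$, the second moment of $\E[h_i'\mid\omega,f(g)]$ is $\nu_iv_i(\nu)$. Therefore $\Psi'(q)=\Sigma/(1-q)$, where $\Sigma=\E\sum_i\nu_iv_i(\nu)$.

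Increasing $\nu_i$ adds independent noise to $\sum_js_jX_j$, so $v_i$ is nonincreasing in $\nu_i$. Chebyshev's association inequality gives $\E[\nu_iv_i]\le\kappa\E v_i$. By Lemma~\ref{lem:fisher},
\[
\Sigma/q=(1+1/\kappa)\Sigma\le\E\sum_i(1+\nu_i)v_i\le\tau_*.
\]
Now integrate $\Psi'(q)\le\tau_*q/(1-q)$ from $\Psi(0)=0$.
\end{proof}

\section{Proof of Theorems}\label{sec:proofs}

Both lower bounds use the identity $\ov(N)=\E\|\E[xx^*\mid\text{data}]\|$. By martingale convergence, this is the limit of the values obtained when each $y_j$ is replaced by the cell containing it in finer and finer dyadic partitions.

\subsection{Proof of Theorem~\ref{thm:proj}}\label{sub:proj}

\begin{proof}
We use a second moment argument, as in \citet{mm}. The new point is that one kernel dominates the second moment at every rank.

Fix a dyadic partition of $[0,1]$. Let $B_j$ be the cell containing $y_j$, and let $\pi_j$ be its law. Let $\mathbb Q$ be the law under which all $A_j$ and $B_j$ are independent with their true marginals. The likelihood ratio of the signal $x$ is $\mathcal L_x=\prod_j\mathbf 1\{x^*A_jx\in B_j\}/\pi_j(B_j)$. For any estimator based on these data,
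\begin{equation}\label{eq:second}
\big(\E|\hat x^*x|^2\big)^2\le\E_{\mathbb Q}\big\|\E_x[xx^*\mathcal L_x]\big\|_F^2=\E\Big[t\prod_{j=1}^N\mathcal K_j(t)\Big].
\end{equation}
Here $t=|x^*x'|^2$ for independent uniform $x,x'$, so $t$ has density $(d-1)(1-t)^{d-2}$, and
\[
\mathcal K_j(t)=\sum_B\Prob(x^*A_jx\in B,\ x'^*A_jx'\in B\mid x,x')/\pi_j(B).
\]

Let $P$ be a projection of the same rank $r$ as $A_j$. Let $p_k$ be the orthonormal polynomials for the law of $x^*Px$. Averaging a polynomial of degree less than $k$ in $xx^*$ over $U(r)\times U(d-r)$ gives a polynomial of degree less than $k$ in $x^*Px$. Hence $p_k(x^*Px)$ belongs to the space $\mathcal H_k$ of Lemma~\ref{lem:harm}. Expanding each $\mathbf 1_B$ in the $p_k$ and applying that lemma gives
\[
\mathcal K_j=\sum_kc_k\phi_k,\qquad c_k=\sum_B\langle p_k,\mathbf 1_B\rangle^2/\pi_j(B).
\]
The $c_k$ are summable, and $0\le c_k\le1$ by Bessel's inequality.

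Put $\mathcal K_*(t)=\frac{d-2}{(d-1)(1-t)}$. Termwise integration and the Pfaff--Saalsch\"utz sum give
\[
\E[\mathcal K_*\phi_k]={}_3F_2(-k,k+d-1,d-2;d-1,d-1;1)=\Big(\frac{k!}{(d-1)_k}\Big)^2\ge\E\phi_k^2\ge\E[\mathcal K_j\phi_k].
\]
Thus $\E[\mathcal K_jF]\le\E[\mathcal K_*F]$ for every continuous positive semidefinite kernel $F(t)$. Such kernels are closed under products and include $t$ and the $\mathcal K_j$. Also, $\mathcal K_*$ is a power series in $t$ with nonnegative coefficients. By monotone convergence, we may therefore replace the factors in \eqref{eq:second} by $\mathcal K_*$ one at a time. The result is at most
\[
(d-1)\int_0^1t(1-t)^{d-2-N}\,dt=\frac{d-1}{(d-1-N)(d-N)}.
\]
This bound does not depend on the partition, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spec}}\label{sub:spec}

\begin{proof}
The statements about $\tau_L$ are proved in Lemma~\ref{lem:bins}. Write $T_\ell=c\Lambda_\ell-c^2\Lambda_\ell^2(I+c\Lambda_\ell)^{-1}$. By the same lemma, $\|T_\ell\|_F$ and $|\tr T_\ell|$ are bounded, and the eigenvalues of $T_\ell$ are at most $\sqrt L/(1+\sqrt L)$. Hence
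\[
R(\theta)=\frac N{dL}\sum_\ell\tr\big[T_\ell(I-\theta T_\ell)^{-1}\big],\qquad
\tilde R(\theta)=\frac N{dL}\sum_\ell\tr\big[\Lambda_\ell T_\ell(I-\theta T_\ell)^{-1}\big]
\]
are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Passing to a subsequence, we assume that $R,\tilde R,c$ converge, and we keep the same letters for the limits. Since $T_\ell(I-T_\ell)^{-1}=c\Lambda_\ell$,
\begin{equation}\label{eq:atone}
R(1)=0,\qquad R'(1)=c,\qquad\tilde R(1)=1,\qquad-c\le\tilde R'(1)\le c\sqrt L.
\end{equation}

\noindent\textbf{Step 1: the resolvent.}
Fix $z$ with large imaginary part. Let $W$ be the first summand of $M$, and set
\[
G=(z-M)^{-1},\quad G_1=(z-M+W)^{-1},\quad\vartheta=\tfrac1d\tr G_1,\quad H=G_1-\vartheta I,\quad\tilde W=W(I-\vartheta W)^{-1}.
\]
Then $WG=VG_1$ and $G-G_1=G_1VG_1$, where $V=\tilde W(I-H\tilde W)^{-1}$. Moreover,
\[
V-\tilde W=(I-\tilde WH)^{-1}\tilde WH\tilde W=\tilde WH\tilde W+\tilde WH(I-\tilde WH)^{-1}\tilde WH\tilde W.
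\]
Condition on $G_1$ and apply Lemma~\ref{lem:wg} to each of the $L$ matrices $T_\ell(I-\vartheta T_\ell)^{-1}$. For bounded vectors $v,v'$ independent of $U_1$, the two expressions above give
\[
\E|v^*Vv'|^2=O(d^{-2}),\qquad\E|v^*(V-\tilde W)v'|=O(d^{-3/2}).
\]
The Efron--Stein inequality now gives $\Var(v^*Gv)=O(1/d)$ for every fixed unit $v$. The same bound follows for $\frac1d\tr G$.

The matrix $N\E[\tilde W\mid G_1]$ commutes with all unitaries fixing $x$. Its trace is $dR(\vartheta)$, and its quadratic form at $x$ is $R(\vartheta)+\tilde R(\vartheta)$. So it equals $R(\vartheta)I+\tilde R(\vartheta)xx^*+O(1/d)$. Insert this in $z\,\E[v^*Gv]=1+N\E[v^*VG_1v]$, first averaging over an orthonormal basis and then taking $v=x$. In probability,
\begin{equation}\label{eq:limits}
\tfrac1d\tr G\to\theta,\qquad x^*Gx\to\frac1{1/\theta-\tilde R(\theta)},
\end{equation}
where $\theta$ is the unique small solution of $z=K(\theta):=1/\theta+R(\theta)$. Thus the eigenvalue distribution of $M$ and its spectral measure at $x$ converge weakly in probability. Their limits $\mu$ and $\mu_x$ have the Stieltjes transforms in \eqref{eq:limits}.

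\noindent\textbf{Step 2: an atom of $\mu_x$.}
For $\theta>0$, the function $\theta^2K'(\theta)=-1+\theta^2R'(\theta)$ is nondecreasing, because each $(\theta t/(1-\theta t))^2$ is. It equals $c-1<0$ at $\theta=1$. Hence $K'<0$ on $(0,\theta_1]$ for some $\theta_1>1$. The inverse of $K$ therefore continues analytically, with real values, along $(K(\theta_1),\infty)$, and $\mu$ gives this interval no mass. By \eqref{eq:atone}, the transform of $\mu_x$ has a simple pole at $z=K(1)=1$. Its residue is
\begin{equation}\label{eq:atom}
\mu_x(\{1\})=\frac{1-c}{1+\tilde R'(1)}\ge\frac{1-c}{1+c\sqrt L}.
\end{equation}

\noindent\textbf{Step 3: there is no second outlier.}
We control the compression $M'$ of $M$ to $x^\perp$ by spherical integrals, an idea used by \citet{gh}. Fix a unit vector $v\perp x$. Given $\xi=U_1^*x$, the vector $U_1^*v$ is uniform on the unit sphere of $\xi^\perp$. Let $g$ be standard Gaussian on $\xi^\perp$ and write $T=T_{\ell_1}$. Whenever $I-\theta T\succ0$, Jensen's inequality gives
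\[
\E\big[e^{(d-1)\theta v^*Wv}\mid\xi\big]\le\E_ge^{\theta g^*Tg}=\frac1{\det(I-\theta T)\,\xi^*(I-\theta T)^{-1}\xi}\le\frac{1-\theta\xi^*T\xi}{\det(I-\theta T)}.
\]
Since $\E[\xi^*T\xi\mid\ell_1]=O(1/d)$, we obtain
\[
\E\big[e^{(d-1)\theta v^*Mv}\mid\ell_1,\ldots,\ell_N\big]\le C\prod_j\det(I-\theta T_{\ell_j})^{-1}.
\]
Small values of $\pm\theta$ and a union bound over a $1/4$-net show that $\|M'\|=O(1)$ w.h.p. For $\theta=\theta_1$, Markov's inequality and the law of large numbers give, w.h.p.,
\[
\frac1d\log\int e^{(d-1)\theta_1v^*M'v}\,dv\le\int_0^{\theta_1}R+o(1),
\]
where $v$ is uniform on the unit sphere of $x^\perp$.

Suppose that $\lambda_{\max}(M')\to K(\theta_0)$ with $0<\theta_0<\theta_1$ along a sequence of realizations with limiting eigenvalue distribution $\mu$. By Lemma~\ref{lem:gm}, the left side would exceed $\int_0^{\theta_1}R$ in the limit by $\int_{\theta_0}^{\theta_1}(K(\theta_0)-K(\theta))\,d\theta>0$, a contradiction. So for any fixed $\lambda\in(K(\theta_1),1)$ we have $\lambda_{\max}(M')<\lambda$ w.h.p. By interlacing, $M$ then has at most one eigenvalue above $\lambda$. Its eigenvector carries all the spectral mass of $x$ in $(\lambda,\infty)$, and \eqref{eq:atom} completes the proof.
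\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:lower}

\begin{proof}
Fix $0<\alpha<1/\tau_*$ and let $N=\lfloor\alpha d\rfloor$. Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:Phi}
\Phi(q):=\alpha\Psi(q)+q+\log(1-q)<0,\qquad0<q<1.
\end{equation}
The function $\Phi$ is the analogue for our model of the replica-symmetric potential of \citet{bkmmz}. We show directly that \eqref{eq:Phi} forces $\ov(N)\to0$. The idea of counting many samples with equal overlaps comes from \citet{sub}.

Let $X_j\in\C^{n\times d}$ consist of the first $n$ rows of $\sqrt d\,U_j^*$, and stack these blocks into $X\in\C^{nN\times d}$. Then $dy_j=f(X_jx)$, and $X$ determines all $A_j$. Suppose that $\ov(N)$ is bounded away from zero along a subsequence. This remains true for the data $(X,B_1,\ldots,B_N)$, where $B_j$ is the cell containing $dy_j$ in a grid of sufficiently small mesh $\Delta=\Delta_d\le1$.

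The posterior is now uniform on $\mathcal V=\{x':\|x'\|=1,\ f(X_jx')\in B_j\text{ for all }j\}$. Its normalized volume $Z$ is the probability of $(B_j)_j$ given $X$. For any probability distribution $\pi$ on the cells, $\E[\prod_j\pi(B_j)/Z]\le1$. Hence
\begin{equation}\label{eq:Z}
Z\ge d^{-1}\prod_j\pi(B_j)\quad\text{w.h.p.}
\end{equation}
Let $x^0=x$, and let $x^1,x^2,\ldots$ be independent posterior samples. Along a further subsequence, the array $((x^a)^*x^b)$ converges in law to an exchangeable Gram array $(Q_{ab})$. The law of $Q_{01}$ is invariant under phase rotations. Also $\E|Q_{01}|^2>0$, because $\E|x^*x^1|^2=\E\|\E[xx^*\mid\text{data}]\|_F^2$.

\noindent\textbf{Step 1: the overlaps stay away from one.}
Fix $x'$ with $t=|x^*x'|^2<1$. If $X_j$ were Gaussian, the conditional density of $f(X_jx')$ given $X_jx$ would be at most $1/(|s_1|(1-t))$. By Lemma~\ref{lem:corner}, $\Prob(x'\in\mathcal V\mid x)\le(C\Delta/(1-t))^N$. Taking $\pi(B)=\frac12\int_Be^{-|y|}dy$ in \eqref{eq:Z} gives $Z\ge(\Delta/C)^N$ w.h.p. Therefore
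\[
\Prob(|x^*x^1|^2>1-\eta)\le o(1)+C^{2N}d\,\eta^{d-1-N}.
\]
Since $\alpha<1$, this tends to zero for a small constant $\eta>0$. Thus $|Q_{ab}|^2\le1-\eta$ almost surely for $a\ne b$.

\noindent\textbf{Step 2: many samples have a common overlap.}
For some $\gamma>0$, with positive probability, infinitely many $a$ satisfy $\re Q_{0a}\ge\gamma$. By Lemma~\ref{lem:ramsey}, some $k+1$ of them have all pairwise overlaps within $1/k$ of a rational number $q_k$. Their average has norm at least $\gamma$, so
\[
\gamma^2-2/k\le q_k\le\sqrt{1-\eta}+1/k.
\]
There are countably many choices of the indices and of $q_k$, so one choice has positive probability. Let $q\in(0,1)$ be a limit point of these deterministic $q_k$. By exchangeability, for all $k$ and $\delta>0$,
\begin{equation}\label{eq:clique}
\liminf_d\Prob\big(|(x^a)^*x^b-q|<\delta\text{ for all }0\le a<b\le k\big)>0.
\end{equation}
We will contradict this. From now on, constants may depend on $q$, $s$ and $\alpha$.

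\noindent\textbf{Step 3: the measurements of the average are near a typical vector.}
With $g,\omega$ as in \eqref{eq:psi}, let $\pi(B)=\Prob(f(g)\in B)$ and $\pi(B\mid\omega)=\Prob(f(g)\in B\mid\omega)$. For small $\varepsilon>0$, define
\[
\mathcal T=\Big\{\omega\in\C^{nN}:\|\omega\|^2\le2nN,\ \prod_j\pi(B_j\mid\omega_j)\le e^{N(\Psi(q)+\varepsilon)}\prod_j\pi(B_j)\Big\}.
\]
Let $B$ be the cell containing $f(g)$ and put $\iota=\log(\pi(B\mid\omega)/\pi(B))$. Data processing gives $\E\iota\le\Psi(q)$. Also $\E e^{-\iota}\le1$, and $\E e^{\iota-|f(g)|}\le C$ because $\pi(B\mid\omega)\le C\Delta$. So $\Var\iota$ is bounded uniformly in $\Delta$. By Chebyshev's inequality and Lemma~\ref{lem:corner}(1), w.h.p.\ the set
\[
\mathcal S=\{h\in\C^{nN}:qXx+\sqrt{q(1-q)}\,h\in\mathcal T\}
\]
has Gaussian measure at least $1/2$. This set depends only on $Xx$.

Apply Lemma~\ref{lem:gordon} to $F=\dist(\cdot,\mathcal S)$ and the Gaussian matrix $\Gamma$ of Lemma~\ref{lem:corner}(2). By Gaussian concentration, $\E F(h)=O(1)$ and $\max_eF(\Gamma e)$ has bounded variance. So w.h.p.\ $\|X\|\le C\sqrt d$ and
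\begin{equation}\label{eq:near}
\dist\Big(X\big(qx+\sqrt{q(1-q)}\,e\big),\mathcal T\Big)\le\big(\sqrt{q(1-q)}+\varepsilon\big)\sqrt d\quad\text{for all unit }e\perp x.
\end{equation}
Let $\mathcal E$ be the event that these bounds and \eqref{eq:Z} hold. Choose an $\varepsilon\sqrt d$-net $\Omega\subset\mathcal T$, depending only on the $B_j$, with $|\Omega|\le e^{C_\varepsilon d}$.

Take $k\ge1/\varepsilon$ and $\delta\le\varepsilon$. Let $\mathcal G$ be the set of tuples $(x^1,\ldots,x^k)$ satisfying the conditions in \eqref{eq:clique}. For such a tuple put $g^a=Xx^a$ and $\bar g=\frac1k\sum_{a=1}^kg^a$. The average of the tuple is within $C\varepsilon$ of $qx+\sqrt{q(1-q)}\,e$ for some unit $e\perp x$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:event}
\max_{0\le a\le k}\|g^a\|^2\le Cd,\qquad\min_{\omega\in\Omega}\frac{\|\bar g-\omega\|^2}{1-q}\le(q+C\varepsilon)d.
\end{equation}

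\noindent\textbf{Step 4: the first moment.}
Condition on $x$. By \eqref{eq:Z}, the probability in \eqref{eq:clique} is at most
\begin{equation}\label{eq:first}
o(1)+d^k\int_{\mathcal G}\E\Big[\mathbf 1\{\eqref{eq:event}\text{ holds and }f(g^a_j)\in B_j\text{ for all }a,j\}\prod_j\pi(B_j)^{-k}\Big]dx^1\cdots dx^k.
\end{equation}
Let $Q_*$ be the $(k+1)\times(k+1)$ matrix with unit diagonal and all other entries $q$, and take $\delta$ small in terms of $k$. By Lemma~\ref{lem:corner}(1), on the set \eqref{eq:event} the density of $(g^0,\ldots,g^k)$ is at most $C_ke^{C_k\delta d}$ times the Gaussian density with covariance $Q_*\otimes I$.

Under this Gaussian law, the $g^a$ are a common random vector $m$ plus independent Gaussian noises of covariance $(1-q)I$. Let $\varphi$ be the density of the noise. Given $g^0$, the density of $(g^1,\ldots,g^k)$ is a mixture of the products $\prod_a\varphi(g^a-m)$. Such a product is largest at $m=\bar g$. So for every $\omega$, the conditional density is at most
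\[
\prod_{a=1}^k\varphi(g^a-\bar g)=\exp\Big(\frac{k\|\bar g-\omega\|^2}{1-q}\Big)\prod_{a=1}^k\varphi(g^a-\omega).
\]
The last product integrates to $\prod_j\pi(B_j\mid\omega_j)^k$ over the constraints $f(g_j^a)\in B_j$. Summing over $\omega\in\Omega\subset\mathcal T$, we bound the expectation in \eqref{eq:first} by
\[
C_ke^{C_k\delta d}\,|\Omega|\,e^{k(q+C\varepsilon)d}\,e^{kN(\Psi(q)+\varepsilon)}.
\]

The Gram matrix $Q$ of $k+1$ independent uniform unit vectors has density $(\det Q)^{d-k-1}$, up to a factor polynomial in $d$. Since $\det Q_*=(1-q)^k(1+kq)$, the second term of \eqref{eq:first} is at most
\[
\exp\Big(d\big[k\Phi(q)+Ck\varepsilon+\log(1+kq)+C_\varepsilon+C_k\delta+o(1)\big]\Big).
\]
Choose $\varepsilon$ small, then $k$ large, then $\delta$ small. By \eqref{eq:Phi} the bracket is negative, which contradicts \eqref{eq:clique}.
\end{proof}

\section{Moment and Comparison Inequalities}\label{sec:tools}

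\begin{lemma}[Conditional means]\label{lem:bins}
We have $\Lambda_\ell\succeq-I$, $\tr\Lambda_\ell=0$, $\|\Lambda_\ell\|_F^2\le L$, and $\tau_L\ge\frac d{d+1}-\frac8{\sqrt L}$. For a fixed spectrum, $\sup_L\liminf_d\tau_L\ge\tau(s)$.
\end{lemma}
\begin{proof}
The diagonal of $\Lambda_\ell$ is the mean of $w=(d|\xi_i|^2-1)_i$ on an event of probability $1/L$. The covariance of $w$ is $\frac d{d+1}(I-\mathbf 1\mathbf 1^\top/d)\preceq I$. The first three claims follow, the third by Cauchy--Schwarz.

Let $a$ be the diagonal of $D$, centered and scaled to unit length. Then $Y=a^\top w$ is an affine function of $\xi^*D\xi$ with variance $d/(d+1)$. The sum $\sum_{i\le d}a_iE_i$ has the law of $Y$ times an independent factor of mean one, so $\E Y^4\le3+6\sum_ia_i^4\le9$. The two outer intervals contribute at most $3\sqrt{2/L}$ to $\E\Var(Y\mid\ell)$. The inner intervals lie in $\{|Y|\le(9L)^{1/4}\}$ and contribute at most $3/\sqrt L$. Hence $\tau_L\ge\Var\E[Y\mid\ell]\ge\frac d{d+1}-\frac8{\sqrt L}$.

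For a fixed spectrum, $(d|\xi_i|^2)_{i\le n}$ converges in law to $(E_i)_{i\le n}$ with bounded second moments, and the quantiles of $d\xi^*D\xi$ converge. So $\liminf_d\tau_L\ge\sum_i\Var\E[E_i\mid\ell]$, where $\ell$ is now the quantile interval of $\sum_is_iE_i$. Along powers of two, this tends to $\tau(s)$ by martingale convergence.
\end{proof}

\begin{lemma}[Haar moments]\label{lem:wg}
Let $W=UTU^*$, where $U$ is Haar and $T$ is a complex diagonal matrix with $\|T\|_F+|\tr T|=O(1)$. Let $\tr H=0$ and $\|H\|\le1$. For unit vectors $v,v'$,
\begin{align*}
\E|v^*Wv'|^2&=O(d^{-2}),&\E\|Wv'\|^2&=O(d^{-1}),\\
\E|v^*WHWv'|^2&=O(d^{-3}),&\E\|WHWv'\|^2&=O(d^{-2}).
\end{align*}
\end{lemma}
\begin{proof}
By the Weingarten formula \citep{cs}, $\E|v^*WHWv'|^2$ is a sum of boundedly many terms with coefficients $O(d^{-4})$. Each term is a product of traces of words in $T,T^*$, which are bounded, and traces of words that together use each of $H,H^*,vv^*,v'v'^*$ once. A trace containing a rank-one letter is $O(1)$. The others are $\tr H=\tr H^*=0$ and $\tr HH^*\le d$. This gives $O(d^{-3})$. For $\E|v^*Wv'|^2$, the coefficients are $O(d^{-2})$ and all traces are bounded. Summing over $v$ in an orthonormal basis gives the other two bounds.
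\end{proof}

\begin{lemma}[Corners of Haar matrices]\label{lem:corner}
Let $X$ be as in Subsection~\ref{sub:lower}, with $n,k$ fixed, $N\le d$ and $d$ large.
\begin{enumerate}
\item For fixed linearly independent $x^0,\ldots,x^k$, the density of $(Xx^0,\ldots,Xx^k)$ is at most $C_k$ times the density obtained when $X$ is standard Gaussian.
\item For a fixed unit $x$, there is a standard Gaussian matrix $\Gamma$ on $x^\perp$, independent of $Xx$, such that w.h.p.\ $\|X|_{x^\perp}-\Gamma\|=o(\sqrt d)$ and $\|X\|=O(\sqrt d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), a linear change of variables reduces to orthonormal $x^a$. Each block is then a scaled $n\times(k+1)$ corner $g$ of a Haar unitary. Its density is $c_d\det(I-g^*g/d)^{d-p}$, where $p=n+k+1$ and $c_d\le\pi^{-n(k+1)}$. For $0\le u\le d$,
\[
(1-u/d)^{d-p}\le\exp\big(-u+p^2/(2(d-p))\big).
\]
So each of the $N$ blocks costs a factor $1+O(1/d)$.

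For (2), given $g_j=X_jx$ we can realize
\[
X_j|_{x^\perp}=(I-g_jg_j^*/d)^{1/2}(\Gamma_j\Gamma_j^*/d)^{-1/2}\Gamma_j.
\]
By exponential tail bounds, both factors in front of $\Gamma_j$ tend to $I$ uniformly in $j$ w.h.p. Also $\|\Gamma\|+\|Xx\|=O(\sqrt d)$ w.h.p.
\end{proof}

\begin{lemma}[Common overlaps are real]\label{lem:ramsey}
For all $k$ and $\delta>0$, every sufficiently long list of unit vectors in a complex Hilbert space contains $k$ vectors whose pairwise inner products are within $\delta$ of one rational number.
\end{lemma}
\begin{proof}
By Ramsey's theorem, there are $2l$ vectors whose inner products, taken in increasing order of the indices, are within $\delta'$ of one point $\zeta$ of the unit disc. Let $u,v$ be the averages of the first and the last $l$ of them. Then
\[
|\zeta|-\delta'\le|u^*v|\le\tfrac12(\|u\|^2+\|v\|^2)\le\re\zeta+\delta'+2/l.
\]
Hence $|\im\zeta|^2\le4(\delta'+1/l)$. Take $l$ large and $\delta'$ small.
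\end{proof}

For real matrices, the next lemma follows from the comparison theorem of \citet{gor}; see \citet{mz} for a related use. In the complex case the comparison leaves an error involving the imaginary part of an overlap. We remove it with the Ghirlanda--Guerra perturbation and Talagrand's positivity argument \citep{pan1}. Such perturbations also symmetrize overlaps in vector spin glasses \citep{pan2}.

\begin{lemma}[Complex Gaussian comparison]\label{lem:gordon}
Let $m=O(d)$, and let $\Gamma\in\C^{m\times d}$ and $h\in\C^m$ be standard Gaussian. Uniformly over $1$-Lipschitz functions $F:\C^m\to\mathbb R$,
\[
\E\max_{\|e\|=1}F(\Gamma e)\le\E F(h)+(1+o(1))\sqrt d.
\]
\end{lemma}
\begin{proof}
Take any sequence of functions $F$, which we may assume smooth. Fix an $\varepsilon$-net $\mathcal N$ of the sphere with $|\mathcal N|\le(3/\varepsilon)^{2d}$. Put $\beta=\beta_0\sqrt d$ with $\beta_0$ constant, and $\eta=d^{2/5}$. Let $\psi_1,\psi_2,\ldots$ list the monomials in $\re b$ and $|b|^2$. Let $H_p$ be independent centered Gaussian fields on $\mathcal N$ with covariances $\psi_p(e^*e')$. Let $u_p$ be independent and uniform on $[1,2]$, and let $g\in\C^d$ be standard Gaussian. Define
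\[
Z_t=\sum_{e\in\mathcal N}\exp\Big(\beta F\big(\sqrt t\,\Gamma e+\sqrt{1-t}\,h\big)+\beta\sqrt{1-t}\,\re(g^*e)+\eta\sum_p2^{-p}u_pH_p(e)\Big).
\]
Write $\langle\cdot\rangle$ for the average over independent samples $e^1,e^2,\ldots$ drawn with these weights, and put $b_{ll'}=(e^l)^*e^{l'}$. Below, $\E$ keeps $u=(u_p)$ fixed. Let $a$ be the complex inner product of the real gradients of $F$ at the arguments given by $e^1$ and $e^2$, so $|a|\le1$. Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac d{dt}\E\log Z_t=-\frac{\beta^2}4\E\big\langle\re[(1-a)(1-\overline{b_{12}})]\big\rangle\le\frac{\beta^2}4\E\langle|\im b_{12}|\rangle.
\end{equation}

We claim that for each $t$, the $u$-average of $\E\langle|\im b_{12}|\rangle$ tends to zero. The function $\varphi=\eta^{-2}\log Z_t$ is convex in $u_p\in[0,3]$. Its mean has bounded derivative by integration by parts, and its standard deviation is $O(\sqrt d/\eta^2)=o(1)$ by Gaussian concentration. Convexity gives
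\[
\int_1^2\E|\varphi'-\E\varphi'|\,du_p\to0,\qquad\int_1^2\E\varphi''\,du_p=O(1).
\]
Here $\varphi'=2^{-p}\langle H_p\rangle/\eta$ and $\varphi''=4^{-p}(\langle H_p^2\rangle-\langle H_p\rangle^2)$. Thus $\E\langle|H_p-\E\langle H_p\rangle|\rangle=o(\eta)$ on average over $u$. For a bounded function $\chi$ of the overlaps of $k$ samples, integrating $\E\langle\chi H_p(e^1)\rangle$ by parts now gives
\begin{equation}\label{eq:gg}
k\,\E\langle\chi\psi_p(b_{1,k+1})\rangle-\E\langle\chi\rangle\,\E\langle\psi_p(b_{12})\rangle-\sum_{l=2}^k\E\langle\chi\psi_p(b_{1l})\rangle\to0\quad\text{in }L^1(du).
\end{equation}

Suppose that the claim fails. We can then choose $u=u(d)$ along a subsequence so that \eqref{eq:gg} holds for all $k,p$ and all monomials $\chi$, and the overlaps converge in law to an array with $\zeta=\Prob(|\im b_{12}|>\delta)>0$ for some $\delta>0$. By approximation, the limiting identity holds for all bounded Borel $\chi$ and $\psi$ with $\psi(b)=\psi(\bar b)$. Let $\Omega_k$ be the event that $|\im b_{ll'}|>\delta$ for all $l<l'\le k$. For each $l\le k$, the identity gives
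\[
\Prob(\Omega_k,\ |\im b_{l,k+1}|\le\delta)=\frac{1-\zeta}k\,\Prob(\Omega_k).
\]
So $\Prob(\Omega_{k+1})\ge\zeta\,\Prob(\Omega_k)>0$ for all $k$. This contradicts Lemma~\ref{lem:ramsey} and proves the claim.

By Jensen's inequality, the fields $H_p$ change $\E\log Z_t$ by $O(\eta^2)=o(d)$. Average \eqref{eq:interp} over $u$, integrate over $t$, and divide by $\beta$. This yields
\[
\E\max_{\|e\|=1}F(\Gamma e)\le\E F(h)+\E\|g\|+\frac{\log|\mathcal N|}\beta+\varepsilon\,\E\|\Gamma\|+o(\sqrt d).
\]
Divide by $\sqrt d$, and let $d\to\infty$, then $\beta_0\to\infty$, then $\varepsilon\to0$.
\end{proof}

\appendix
\section{Definitions and Lemmas}

We write $(a)_k=a(a+1)\cdots(a+k-1)$.

\begin{lemma}[Harmonic analysis on projective space; see \citealp{koo}]\label{lem:harm}
The phase-invariant $L^2$ functions on the unit sphere of $\C^d$ split into inequivalent irreducible $U(d)$-modules $\mathcal H_k$, $k\ge0$. The sum $\mathcal H_0\oplus\cdots\oplus\mathcal H_k$ consists of the polynomials of degree at most $k$ in the entries of $xx^*$. With $t=|x^*x'|^2$, the zonal functions
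\[
\phi_k(t)={}_2F_1(-k,k+d-1;d-1;1-t)
\]
are orthogonal, and $\E\phi_k^2=\frac{d-1}{2k+d-1}\big(k!/(d-1)_k\big)^2$. By Schur orthogonality, $f\in\mathcal H_k$ and $f'\in\mathcal H_l$ satisfy
\[
\E_U\big[f(U^*x)\overline{f'(U^*x')}\big]=\langle f,f'\rangle\phi_k(t).
\]
A continuous function of $t$ is a positive semidefinite kernel if and only if it equals $\sum_kf_k\phi_k$ with summable $f_k\ge0$.
\end{lemma}

\begin{lemma}[Spherical integrals; \citealp{gm}, Theorems 1.2 and 1.6 of the arXiv version]\label{lem:gm}
Let $M_d$ be Hermitian $d\times d$ matrices whose eigenvalue distributions converge to $\mu$ and whose extreme eigenvalues have finite limits. Suppose that $\lambda=\lim\lambda_{\max}(M_d)$ lies to the right of the support of $\mu$. Put $\theta_0=\int(\lambda-t)^{-1}d\mu(t)$, and let $R$ be the $R$-transform of $\mu$. For $\theta>\theta_0$ and $v$ uniform on the complex unit sphere,
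\[
\frac1d\log\int e^{d\theta v^*M_dv}\,dv\to\int_0^{\theta_0}R(u)\,du+\int_{\theta_0}^\theta(\lambda-1/u)\,du.
\]
\end{lemma}

\begin{thebibliography}{99}
\bibitem[Bachoc and Ehler(2012)]{be} C.~Bachoc and M.~Ehler. Signal reconstruction from the magnitude of subspace components. arXiv:1209.5986, 2012.
\bibitem[Barbier et~al.(2019)]{bkmmz} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.}, 116, 2019.
\bibitem[Collins and \'Sniady(2006)]{cs} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264, 2006.
\bibitem[Dudeja et~al.(2019)]{dmm} R.~Dudeja, J.~Ma, and A.~Maleki. Information theoretic limits for phase retrieval with subsampled Haar sensing matrices. arXiv:1910.11849, 2019.
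\bibitem[Gordon(1985)]{gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\bibitem[Guionnet and Husson(2020)]{gh} A.~Guionnet and J.~Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.}, 48, 2020.
\bibitem[Guionnet and Ma\"ida(2005)]{gm} A.~Guionnet and M.~Ma\"ida. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.}, 222, 2005. arXiv:math/0406121.
\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Koornwinder(1973)]{koo} T.~Koornwinder. The addition formula for Jacobi polynomials and spherical harmonics. \emph{SIAM J. Appl. Math.}, 25, 1973.
\bibitem[Liu et~al.(2026)]{lgw} H.~Liu, B.~Gao, and Y.~Wang. The fusion frame phase retrieval. arXiv:2609.08531, 2026.
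\bibitem[Lu and Li(2017)]{ll} Y.~M. Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional nonconvex estimation. arXiv:1702.06435, 2017.
\bibitem[Luo et~al.(2019)]{lal} W.~Luo, W.~Alghamdi, and Y.~M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. \emph{IEEE Trans. Signal Process.}, 67, 2019.
\bibitem[Maillard et~al.(2020)]{mlkz} A.~Maillard, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Phase retrieval in high dimensions: Statistical and computational phase transitions. arXiv:2006.05228, 2020.
\bibitem[Mondelli and Montanari(2019)]{mm} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem[Montanari and Zhou(2022)]{mz} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
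\bibitem[Panchenko(2013)]{pan1} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem[Panchenko(2018)]{pan2} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.}, 46, 2018.
\bibitem[Stojnic(2025)]{sto} M.~Stojnic. Phase retrieval with rank $d$ measurements -- descending algorithms phase transitions. arXiv:2506.18282, 2025.
\bibitem[Subag(2018)]{sub} E.~Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.
\bibitem[Wang and Xu(2019)]{wx} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.}, 47, 2019.
\bibitem[Zhang et~al.(2026)]{zjvm} Y.~Zhang, H.~C. Ji, R.~Venkataramanan, and M.~Mondelli. Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing. arXiv:2602.09240, 2026.
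\end{thebibliography}
\end{document}
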